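# Error-Constrained Online Dictionary Learning Can Have No Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionaries for denoising are often learned by coding each signal as sparsely as a prescribed error allows, and then refitting the atoms by least squares. Mairal, Bach, Ponce and Sapiro proposed an online $\ell_1$ version of this method and left it outside their convergence theory. We ask whether it has anything to converge to. We show that in every even dimension $m\ge4$, for a generic distribution that is invariant under a global change of phase, the method has no fixed point, whatever the number of atoms and however ties are broken. From any initialization, the online and batch algorithms then fail to converge to a dictionary that can encode the data. For each number of atoms, the same holds for an open set of distributions, which includes finite training sets. The proof rests on a rigidity property of polytopes inscribed in a complex sphere.

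## 1. Introduction

Dictionary learning usually alternates between sparse coding and a least-squares update of the atoms. The coding step may penalize the $\ell_1$ norm of the coefficients, bound it, or minimize it under a bound on the error. An error bound is the natural choice when the noise level is known, and it is used, with a greedy coder, in the denoising method of Elad and Aharon (2006).

For the first two choices, both steps decrease one cost. Every minimizer of that cost is therefore a fixed point, and Mairal et al. (2010) show that their online algorithm approaches its stationary points. In their Section 5.5 they propose the same algorithm for the third choice, and report that it works well although their proof does not cover it.

Later analyses of the online algorithm (Mairal, 2013; Mensch et al., 2018; Lyu et al., 2020) still need a surrogate that majorizes a cost, at least approximately. Results on alternating schemes such as those of Agarwal et al. (2016) and Ruetz and Schnass (2023) assume a generating dictionary and a suitable initialization. The closest work to ours is that of Sheriff and Chatterjee (2019). They observe that the least-squares update ignores the Lagrange multipliers of the error constraints, so that it has no reason to find an optimal dictionary, and they design a min-max algorithm instead.

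This leaves open the possibility that the original method settles at a biased dictionary, perhaps by minimizing some other cost. We have not found the underlying question in the literature: *does the method always have a fixed point?* The answer is no. The mechanism comes from equivariant dynamics, where generic vector fields drift along the orbits of a continuous symmetry (Field, 1980; Krupa, 1990). Those results do not apply here, because they allow arbitrary smooth equivariant perturbations of the field. We may perturb only the data, and a measure on $\mathbb R^m$ must control a nonsmooth field on dictionaries of arbitrary size.

Section 2 states the problem and Section 3 describes the algorithms. The main result is proved in Section 4 and extended to finite training sets in Section 5.

### 1.1 Contributions

- For generic phase-invariant data in even dimension $m\ge4$, no dictionary of any size is a fixed point (Proposition 5). Every run either has no limit or has a cost tending to infinity. We assume neither incoherence nor uniqueness of the codes.
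- When the signals are large compared with the error bound, this property is stable under all small perturbations of the data. It thus holds for large finite samples (Proposition 6).
- The main tool is a rigidity result (Proposition 4). It shows that phase-invariant data can exert a force along every motion of a dictionary that preserves its degeneracies, including the phase rotation itself.

### 1.2 Notation

We write $a\cdot x$ and $\|x\|$ for the Euclidean inner product and norm. For even $m$ we identify $\mathbb R^m$ with $\mathbb C^{m/2}$ and set $\langle a,x\rangle=\sum_l\bar a_lx_l$, so that $a\cdot x=\operatorname{Re}\langle a,x\rangle$. Coefficients, spans and dimensions are real unless stated otherwise. Distributions carry the weak topology.

## 2. Problem Statement

Let $\mathcal C$ be the set of matrices $D=[d_1,\dots,d_k]$ whose columns lie in the unit ball of $\mathbb R^m$. We scale the data so that the error bound is one, and define
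$$\ell(x,D)=\min_{\alpha\in\mathbb R^k}\{\|\alpha\|_1:\|x-D\alpha\|\le1\},\qquad f(D)=\mathbb E_{x\sim p}[\ell(x,D)].\tag{1}$$
The loss is infinite when the constraint cannot be met. A minimizer $\alpha$ is a *code* of $x$. We call $D$ *spanning* if it has rank $m$, and write
$$K=\operatorname{conv}\{\pm d_j\},\quad y=D\alpha,\quad r=x-y,\quad \lambda=\|D^Tr\|_\infty,\quad \lambda_0(D)=\min_{\|e\|=1}\|D^Te\|_\infty .$$

**Lemma 1 [Structure of the codes].** *Let $D$ be spanning. Then $\alpha$ is a code of $x$ if and only if*
$$\|r\|\le1,\qquad(1-\|r\|)\alpha=0,\qquad r\cdot y=\lambda\|\alpha\|_1.\tag{2}$$
*All codes of $x$ have the same residual, and $\|\alpha\|_1\le\|x\|/\lambda_0(D)$.*

**Proof.** If (2) holds with $\alpha\ne0$, then $r\cdot x=1+\lambda\|\alpha\|_1$. This gives $\|x\|>1$ and the bound. It also gives optimality, since every feasible $\alpha'$ satisfies $\lambda\|\alpha'\|_1\ge r\cdot D\alpha'\ge r\cdot x-1$. Conversely, let $\alpha\neq0$ be a code. The unit ball around $x$ meets $\|\alpha\|_1K$ at $y$ but misses its interior. Hence $\|r\|=1$ and $y$ is the projection of $x$ onto this polytope, which gives (2) and the uniqueness of $r$. The case $\alpha=0$ is immediate. ∎

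The last condition in (2) says that a code uses only signed atoms from the face of $K$ exposed by $r$.

A spanning dictionary $D$ is a **fixed point** for $p$ if, for some measurable choice of codes $\alpha(x)$, it minimizes $D'\mapsto\mathbb E\|x-D'\alpha(x)\|^2$ over $\mathcal C$. By convexity, this means that for every $j$,
$$\mathbb E[\alpha_jr]=\mu_jd_j,\qquad\mu_j\ge0,\qquad\mu_j(1-\|d_j\|)=0.\tag{3}$$
For the distributions in our results, dictionaries that do not span have infinite cost, and their coding step is undefined with positive probability.

## 3. Error-Constrained Online Dictionary Learning

### 3.1 Algorithm Outline

At iteration $t$, the online algorithm computes a code $\alpha_t$ of $x_t$ over $D_{t-1}$ and sets
$$D_t\in\operatorname*{arg\,min}_{D\in\mathcal C}\ \sum_{l\le t}(l/t)^\rho\,\|x_l-D\alpha_l\|^2,$$
where $\rho\ge0$ is a forgetting exponent. The minimization may be replaced by one sweep of block-coordinate descent over the columns, started at $D_{t-1}$. Ties and infeasible coding problems may be handled in any way. We require only that $(x_t)$ be bounded and that its empirical distribution converge to $p$. For compactly supported $p$ this holds almost surely under i.i.d. sampling, and it holds when cycling through a finite training set.

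The batch algorithm codes all of $p$ over $D_{t-1}$ and then minimizes the expected squared error over $\mathcal C$.

### 3.2 Limits and Fixed Points

**Lemma 2 [Spanning limits are fixed points].** *Suppose that all signals lie in a fixed ball, and that $D_t\to D$ with $D$ spanning. Then $D$ is a fixed point for $p$ in each of the following cases:*

1. *$(D_t)$ is a run of the online or the batch algorithm;*
2. *$D_t$ is a fixed point for $p_t$, and $p_t\to p$.*

**Proof.** Let $\nu_t$ be the normalized law of the pairs $(x,\alpha)$ in the least-squares problem associated with $D_t$. By Lemma 1, for large $t$ these laws live on a common compact set. Let $\nu$ be an accumulation point. Its first marginal is $p$; in the online case this follows by summation by parts. The conditions (2) are closed and each fixed sample has vanishing weight, so $\nu$ is carried by pairs in which $\alpha$ is a code of $x$ over $D$.

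Column $j$ of $D_t$ is optimal for $\nu_t$ when the other columns are fixed at values from $D_t$ or $D_{t-1}$. In the limit, each column of $D$ is optimal for $\nu$ given the others, which is (3) under $\nu$. The codes of $x$ form a convex set and share their residual, so we may replace $\alpha$ by $\mathbb E_\nu[\alpha\mid x]$. ∎

### 3.3 Link with Gradient Descent

Given a velocity $\dot D$, we define the *work* of the signal $x$ as
$$\psi(x)=r\cdot\dot D\alpha .$$
By (3), the expected work vanishes at a fixed point for every motion that preserves the norms of the atoms. Where the code is differentiable, differentiating $\|r\|=1$ gives $\psi=-\lambda\dot\ell$. For the rotation $\dot D=iD$, the work along a circle $\{e^{i\varphi}x\}$ is thus $\oint\lambda\,d\ell$. This would vanish if $\lambda$ were constant, as it is in the penalized formulation. Under an error constraint $\lambda$ varies with the signal, so the data can turn the dictionary in a direction in which the cost is constant.

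## 4. Fixed-Point Analysis

Our tools are the stratification of semi-algebraic sets, the area formula and some elementary algebra. The facts we quote are collected in Appendix A.

### 4.1 Assumptions

**(A) The data lie in the closed ball $\mathcal B$ of radius $R>1$ centered at the origin.**

**(B) The dimension $m\ge4$ is even, and $p$ is *circular*: it is invariant under $x\mapsto e^{i\theta}x$ for all $\theta$.**

Circular distributions model complex signals with an unknown global phase. Dimension two has to be excluded. There, a circular distribution is also invariant under reflections, so $D=I$ satisfies (3). For the same reason, isotropic distributions have a fixed point in every dimension, and our result can only hold generically.

### 4.2 Main Results

We call a spanning dictionary *reduced* if the $2k$ vectors $\pm d_j$ are distinct and have norm one. They are then the vertices of $K$. For an ordered pair $(d,d')$ of unit vectors, a *phase copy* is a pair $(e^{i\theta}d,e^{i\theta}d')$, and the *mirror* is the pair $(d,\,2(d\cdot d')d-d')$. Consider the following statements about labelled vertices, with repetitions allowed:

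- **(S1)** a given set is the vertex set of a face of $K$;
- **(S2)** $\operatorname{Im}\langle d,d'\rangle=0$;
- **(S3)** a given pair is a phase copy of another given pair;
- **(S4)** a given pair is a phase copy of the mirror of another given pair.

These are finitely many semi-algebraic conditions. By Theorem 7, the reduced dictionaries with $k$ atoms split into finitely many smooth manifolds, called *strata*, on each of which every statement is always true or always false. The phase $e^{i\theta}$ in (S3) and (S4) is the inner product of the first entries, so it varies smoothly on a stratum.

**Lemma 3 [Regularity of the work].** *Let $u\mapsto D(u)$ parametrize a stratum. The work $r\cdot(\partial D/\partial u_l)\alpha$ does not depend on the choice of code. It is continuous in $(x,u)$, and locally Lipschitz in $u$ uniformly over $x\in\mathcal B$.*

**Proof.** The work is zero when $\|x\|\le1$. Otherwise, let $F$ be the vertex set of the face exposed by $r$. The work is $r\cdot\sum_{d\in F}b_d\dot d$, where $y=\sum_{d\in F}b_dd$.

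We claim that $r\cdot\sum_Fb_d\dot d=0$ whenever $\sum_Fb_dd=0$. By (S1), each facet containing $F$ has a smooth normal $a(u)$ with $a(u)\cdot d(u)=1$ for $d\in F$. Differentiating the constant $a(u)\cdot\sum_Fb_dd(u)$ gives $a\cdot\sum_Fb_d\dot d=0$. The claim follows because $r$ is a combination of these normals. So the work does not depend on the code, and Lemma 1 then gives its continuity.

Let $P$ project onto the span of $F$, and let $n$ be the unit vector in this span that has equal positive inner products with the elements of $F$. Then
$$r=x-Px+hn,\qquad h=\big(1-\|x-Px\|^2\big)^{1/2}\ge\lambda\ge\lambda_0(D).$$
By (S1), $P$ and $n$ are smooth in $u$. By the claim, we may expand $y$ in a locally fixed basis chosen from $F$. Truncating $h^2$ from below at a small positive constant, we obtain for each $F$ an expression that is Lipschitz in $u$, uniformly in $x$. The work is a continuous selection of these expressions, so Lemma 9 applies. ∎

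The next proposition is the core of the paper.

**Proposition 4 [Rigidity].** *Let $m\ge4$ be even, and let $\dot D$ be tangent to a stratum at $D$. If $\int_0^{2\pi}\psi(e^{i\varphi}x)\,d\varphi=0$ for every $x\in\mathcal B$, then $\dot D=0$.*

**Proof.** Dots denote derivatives along a path in the stratum with velocity $\dot D$. We compute the work on circles of radius slightly above one, continue the result analytically in the radius, and read $\dot D$ from its singularities.

*Step 1: cycles and walls.* Fix a unit vector $x$ and write $z_a=\langle a,x\rangle$. The image of $K$ under $a\mapsto z_a$ is a symmetric polygon, the *shadow*. A *wall* is an ordered pair $w=(d,d')$ of adjacent vertices of $K$. It is *vertical* if $d'\in\mathbb Cd$. We associate with each wall
$$\gamma=d\cdot d',\qquad g=\frac{d-d'}{1-\gamma},\qquad v=d-g,\qquad Q(\xi)=(d\cdot\xi)^2-(v\cdot\xi)^2 .$$
The vector $v$ is nonzero and orthogonal to $d$. The pair $(d,v)$ determines $w$, and $(d,-v)$ corresponds to its mirror. On the circle $\xi=e^{i\varphi}x$,
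$$Q(\xi)=\tfrac12\big(|z_d|^2-|z_v|^2\big)+\tfrac12\operatorname{Re}\big[(z_d^2-z_v^2)e^{2i\varphi}\big].\tag{4}$$

We call $x$ *generic* if:

- its circle avoids the normal cones of all faces of dimension at least two;
- the vertices have distinct images $z_d$;
- $\operatorname{Re}(z_d\bar z_v)\ne0$ for each non-vertical wall;
- each of the functions $|z_d|^2-|z_v|^2$ and $|z_d^2-z_v^2|$ agrees at $x$ for two walls only if it agrees identically.

These conditions define an open dense set. For generic $x$, the faces exposed by the points of the circle form a *cycle* of vertices and edges of $K$. The cycle maps bijectively onto the boundary of the shadow, and it is locally constant in $x$.

For a wall of the cycle, $Q=(g\cdot\xi)\,((d+v)\cdot\xi)$ has a simple zero at the point exposing its edge. Thus the extreme values of $Q$ on the circle satisfy $\delta_-<0<\delta_+$. We set $\Delta(\delta)=(\delta_+-\delta)(\delta-\delta_-)$, and group the walls of the cycle into *classes* having the same $\Delta$.

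Two walls are in the same class exactly when one is a phase copy of the other or of its mirror. Indeed, if they share $\Delta$, then by genericity their Hermitian forms $|z_d|^2-|z_v|^2$ coincide. Their holomorphic polynomials $z_d^2-z_v^2$ have the same modulus, so they differ by a constant phase. By (4), the matrices $dd^T-vv^T$ differ by a phase rotation, and such a matrix determines $\pm d$ and $\pm v$. The converse is clear.

*Step 2: the work along a circle.* By rescaling, we may code the unit circle with squared error $1-\delta$. The hypothesis says that $I(\delta)=\int\psi\,d\varphi$ vanishes for small $\delta>0$. Since $r\cdot y\ge0$, we have $\|y\|^2\le\delta$. For small $\delta$, therefore, $r$ exposes only vertices and edges of the cycle.

On such a face, define $P$ and $n$ as in Lemma 3, and let $T$ be the linear map on its span that sends each vertex $d$ to $\dot d$. Then
$$y=P\xi-hn,\qquad h=\big(\|P\xi\|^2-\delta\big)^{1/2},\qquad\psi=(\xi-y)\cdot Ty .$$
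Near the point exposing $\{d,d'\}$, the code uses $d$ alone exactly when the one-atom residual satisfies $g\cdot r\ge0$. This reads $v\cdot\xi\le((d\cdot\xi)^2-\delta)^{1/2}$, that is, $Q(\xi)\ge\delta$. The circle thus splits into alternating vertex arcs and edge arcs, with one transition point for each wall of the cycle. At that point,
$$Q(\xi)=\delta,\qquad\lambda=v\cdot\xi,\qquad y=(g\cdot\xi)d,\qquad|\partial_\varphi Q|=2\sqrt\Delta .$$

The function $\psi$ is continuous there, but $\partial_\delta\psi=r\cdot T\partial_\delta y-\partial_\delta y\cdot Ty$ jumps. We have $\partial_\delta y=d/(2\lambda)$ on the vertex side and $\partial_\delta y=(d+d')/(4\lambda)$ on the edge side. The edge value of $\partial_\delta\psi$ minus the vertex value is therefore
$$\frac{(\dot d'-\dot d)\cdot\xi-\dot\gamma\,g\cdot\xi}{4\lambda}=-\frac{1-\gamma}4\,\frac{\dot g\cdot\xi}{v\cdot\xi}.$$

Inside an arc, $\psi$ is the sum of an affine function of $\delta$ and a term $hL(\xi)$ with $L$ linear. Hence $\partial^2_\delta\psi=-L(\xi)/(4h^3)$. Shift $\varphi$ so that $\|P\xi\|^2=a_1\cos^2\varphi+a_2\sin^2\varphi$. Then
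$$\int\frac{\cos\varphi}{h^3}\,d\varphi=\frac{\sin\varphi}{(a_1-\delta)h},\qquad\int\frac{\sin\varphi}{h^3}\,d\varphi=-\frac{\cos\varphi}{(a_2-\delta)h}.$$
On a vertex arc, $L(\xi)=-\dot d\cdot\xi$ and $(a_1,a_2)=(|z_d|^2,0)$. At a transition point, $h$ is a constant multiple of $v\cdot\xi$.

The edge arc grows at speed $1/(2\sqrt\Delta)$ at each transition point. Collecting the terms that belong to each wall gives $0=I''(\delta)=\sum_wH_w(\delta)$, where
$$H_w=-\frac{1-\gamma}{8\sqrt\Delta}\,\frac{\dot g\cdot\xi}{v\cdot\xi}\ \pm\ \frac{\operatorname{Re}(z_{\dot d}/z_d)}{4(|z_d|^2-\delta)}\,\frac{(id)\cdot\xi}{v\cdot\xi}\ +\sum_{a\in\{0,a_1,a_2\}}\frac{L_a(\xi)}{(a-\delta)\,v\cdot\xi}.\tag{5}$$
Here $\xi$ is the transition point, $a_1,a_2\ge0$ refer to the edge, and the linear forms $L_a$ do not depend on $\delta$. The sign records whether the vertex arc ends or begins at $\xi$.

*Step 3: separating the classes.* Formula (5) is unchanged by rescaling $\xi$. We may therefore take
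$$\xi=\xi^-+\frac{\sqrt\Delta}{\delta_+-\delta}\,\xi^+,$$
where $\xi^-$ and $\xi^+$ are a minimizer and a suitably signed maximizer of $Q$ on the circle. So $H_w$ is rational in $\delta$ and $\sqrt\Delta$. Let $H_w^*$ be obtained by changing the sign of $\sqrt\Delta$. By Lemma 10, every class $\mathcal W$ satisfies the identity of algebraic functions
$$\sum_{w\in\mathcal W}(H_w-H_w^*)=0.\tag{6}$$
Multiply by $\sqrt\Delta$ and let $\delta\to\delta_-$. Since $\delta_-<0$, we have $v\cdot\xi^-\ne0$, and only the first term of (5) survives. As $\gamma$ is constant on a class,
$$\sum_{w\in\mathcal W}\frac{\dot g_w\cdot\xi_w^-}{v_w\cdot\xi_w^-}=0.\tag{7}$$

*Step 4: one-sided classes.* Say that a pair *spins at speed $\omega\in\mathbb R$* if $\dot d=i\omega d$ and $\dot d'=i\omega d'$. Call a class *one-sided* if it consists of phase copies $e^{i\theta_l}w$ of a single non-vertical wall $w$ of the cycle. We show that the walls of such a class spin, with speeds summing to zero.

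By genericity, $(id)\cdot\xi$ and $v\cdot\xi$ are independent linear forms on the plane $\mathbb Cx$. Let $Y$ be the ratio of the first to the second. The transition equation $Q(\xi)=\delta\|\xi\|^2$ becomes
$$Y^2+1=(|z_d|^2-\delta)\,G(Y)$$
for a quadratic polynomial $G$. At $\delta=|z_d|^2$, its two branches take the values $\pm i$. Every ratio of linear forms in (5) is affine in $Y$, and so is regular there. The same independence gives $\delta_+<|z_d|^2$. It also gives $a_1,a_2\ne|z_d|^2$, because the form
$$\|P\xi\|^2-|z_d|^2\|\xi\|^2=(v\cdot\xi)^2/\|v\|^2-((id)\cdot\xi)^2$$
is nondegenerate on $\mathbb Cx$.

Thus only the second term of (5) can have a pole at $\delta=|z_d|^2$. By (S3), this term is the same for all walls of the class. Taking the residue in (6) gives $\operatorname{Re}(z_{\dot d}/z_d)=0$. This holds for an open set of $x$, and the ratio is holomorphic in $x$, so it is constant. Hence $\dot d=i\omega d$ for some real $\omega$.

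Next, let $-\omega'$ be the average of the $\dot\theta_l$. Equation (7) becomes $(\dot g-i\omega'g)\cdot\xi^-=0$. As $x$ varies, the multiples of $\xi^-$ fill a relatively open, smooth piece of the quadric $\operatorname{Im}(\langle d,\xi\rangle^2-\langle v,\xi\rangle^2)=0$. This quadratic form has rank four, so it has no linear factor, and the piece lies in no hyperplane. Hence $\dot g=i\omega'g$.

Write $\langle d,g\rangle=1+i\kappa$. Differentiating gives $(\omega'-\omega)\kappa=0$ and $\omega'-\omega=\dot\kappa$. If $\kappa=0$, then $\dot\kappa=0$ by (S2). In either case $\omega'=\omega$. Since $\|g\|^2=2/(1-\gamma)$, we get $\dot\gamma=0$, and so $\dot d'=i\omega d'$. The walls of the class spin at speeds $\omega+\dot\theta_l$, which sum to zero.

*Step 5: a non-planar cycle is at rest.* Suppose that the cycle lies in no two-dimensional subspace. We first show that each of its non-vertical edges $\{b_0,b_1\}$ spins.

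Set $b_{l+1}=2(b_0\cdot b_1)b_l-b_{l-1}$. These are equally spaced unit vectors in the plane $V=\operatorname{span}(b_0,b_1)$. Since $V$ is not a complex line,
$$\mathbb Cb\cap V=\mathbb Rb\quad\text{for all }b\in V.\tag{8}$$
Suppose that every chord $(b_l,b_{l+1})$ had a phase copy on the cycle. The cycle is finite, so by (8) there is a least $M\geq1$ with $b_M=\pm b_0$. The number $\operatorname{Im}(\bar z_{b_l}z_{b_{l+1}})$ is nonzero and independent of $l$. It is preserved by phase copies and changes sign when a pair is reversed. Together with (8), this shows that copies of the first $M$ chords and their negatives give $2M$ distinct edges of the cycle.

The angles $\arg(z_{b_{l+1}}/z_{b_l})$, for $l<M$, have a common sign and sum to a multiple of $\pi$. These $2M$ edges therefore subtend at least $2\pi$ in the shadow, so they exhaust the cycle. Each lies in a plane $e^{i\theta}V$, and by (8) two such planes that share a vertex coincide. The cycle would then be planar, a contradiction.

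So there is a first $l\ge1$ such that $(b_l,b_{l+1})$ has no phase copy on the cycle. This pair is the mirror of $(b_l,b_{l-1})$, whose copies therefore form a one-sided class and spin. Spinning is preserved by reversal, mirrors and smoothly varying phase copies. By (S4) it passes back along the chain to $\{b_0,b_1\}$.

The cycle has a non-vertical edge, since otherwise it would lie in a complex line. Vertical edges stay vertical by (S3). Hence every vertex of the cycle satisfies $\dot d=i\omega_dd$ for some real $\omega_d$.

Now take a vertical edge $d'=e^{2i\beta}d$ with $0<\beta<\pi/2$, so that $\omega_{d'}-\omega_d=2\dot\beta$. Its two walls have $v=i\sigma d$ and $v=-i\sigma d'$, where $\sigma=\cot\beta$. For each wall, $\xi^-$ is orthogonal to its first vertex. Their joint contribution to (7) is
$$\frac{\omega_d-\dot\sigma}{\sigma}-\frac{\omega_{d'}+\dot\sigma}{\sigma}=2\sigma\dot\beta .$$
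Their class consists of both walls of each phase copy of this edge on the cycle, and all copies share $\beta$ along the path. Thus $\dot\beta=0$.

It follows that $\omega_d$ is constant around the cycle. The cycle contains a one-sided class, whose speeds sum to zero, so this constant is zero.

*Step 6: every vertex $d$ lies on a non-planar cycle.* Let $\Omega$ be the set of $x$ in the interior of the normal cone of $d$ for which the vertices have distinct images. It is an open convex set with finitely many subspaces of codimension two removed, so it is connected. Let $E(x)$ be the set of vertices of $K$ that map to vertices of the shadow. For $x\in\Omega$, we have $E(x)\subset E(x')$ for all nearby $x'$.

Suppose that all cycles through $d$ are planar. Taking $x'$ generic shows that $E(x)$ spans a plane for every $x\in\Omega$. This plane is locally constant, hence constant. For a neighbour $d'$ of $d$, choose $x_0$ exposing the edge $\{d,d'\}$ with $z_d\ne z_{d'}$. This is possible because the normal cone of an edge has codimension one. Then $d'\in E(x)$ for all $x\in\Omega$ near $x_0$. So all edges at $d$ lie in one plane, which is impossible for a polytope of dimension $m>2$.

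By Steps 5 and 6, every vertex has zero velocity. ∎

We now turn rigidity into the main result.

**Proposition 5 [Generic absence of fixed points].** *Assume (A) and (B).*

1. *Let $p_0$ be any circular distribution on $\mathcal B$, and let $(q_l)_{l\ge1}$ be dense among such distributions. Let $\eta>0$, and let the $c_l$ be independent and uniform on $(0,\eta2^{-l})$. Almost surely, the distribution $p\propto p_0+\sum_lc_lq_l$ has no fixed point for any $k$.*
2. *The circular distributions with support $\mathcal B$ that have no fixed point for any $k$ form a dense $G_\delta$ set among the circular distributions on $\mathcal B$.*
3. *For such a distribution, in every run of the online or batch algorithm, either $D_t$ has no limit or $f(D_t)\to\infty$.*

**Proof.** The distribution $p$ has full support. We first turn any fixed point into a reduced one. Delete the atoms whose coefficient vanishes almost surely. The others still span, since otherwise some unit vector $e$ would satisfy $|e\cdot x|=|e\cdot r|\le1$ almost surely. They satisfy $\mu_j\|d_j\|^2=\mathbb E[\lambda|\alpha_j|]>0$, so they have norm one. Finally, merging equal or opposite atoms preserves (2) and (3).

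Let $u\mapsto D(u)$ parametrize a stratum of dimension $N\ge1$. Let $\Psi_l(u)\in\mathbb R^N$ list the expected works under $q_l$ in the coordinate directions, and define $\Psi_0$ in the same way from $p_0$. By Lemma 3, these maps are locally bounded and Lipschitz, uniformly in $l$. A fixed point in the stratum satisfies
$$\Psi_0(u)+\sum_{l\ge1}c_l\Psi_l(u)=0.\tag{9}$$

At each $u_0$, the vectors $\Psi_l(u_0)$ with $l\ge1$ span $\mathbb R^N$. Indeed, by density and continuity, a direction orthogonal to all of them has zero work on every circle, so it vanishes by Proposition 4. Choose $N$ of these vectors that form a basis throughout a small closed cube around $u_0$, and condition on the other weights. On this cube, (9) says that the vector of the $N$ chosen weights equals $\Gamma(u)$, for a Lipschitz map $\Gamma$. By Theorem 8, this equation almost surely has finitely many solutions.

Countably many such cubes cover all strata of positive dimension, for all $k$. So there are almost surely at most countably many reduced fixed points. But $p$ is circular, so a reduced fixed point $D$ would give uncountably many, namely all the $e^{i\theta}D$. This proves the first claim.

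Letting $\eta\to0$ gives density. By Lemma 2, the distributions having a fixed point with $k$ atoms and $\lambda_0(D)\ge1/l$ form a closed set. Full support is a $G_\delta$ condition, so the second claim follows.

Finally, suppose that $D_t\to D$. By Lemma 2, $D^Te=0$ for some unit vector $e$. The third claim follows from $f(D_t)\ge\mathbb E(|e\cdot x|-1)_+/\|D_t^Te\|_\infty$. ∎

For example, an arbitrarily small perturbation of truncated white Gaussian noise destroys all fixed points of all sizes at once. For these distributions, every batch step from a spanning dictionary moves it. The algorithm therefore cannot be a strict descent method for any cost that attains its minimum at a spanning dictionary.

## 5. Extension to Finite Training Sets

A finite sample is not circular, and a small perturbation could in principle create a nearly singular fixed point. This cannot happen when the signals are large enough in every direction, in the sense that
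$$\min_{\|e\|=1}\mathbb E_p|e\cdot x|>3.\tag{10}$$
This condition is open, and the uniform distribution on the sphere of radius $R$ satisfies it for large $R$. Proposition 5 then provides distributions that satisfy (10) and have no fixed point.

**Proposition 6 [Stability].** *Let $p$ satisfy (A) and (10), and have no fixed point with $k$ atoms. Then the same is true of every distribution on $\mathcal B$ close enough to $p$, circular or not. In particular, it is almost surely true of all sufficiently large i.i.d. training sets drawn from $p$. For all these distributions, the alternative of Proposition 5(3) holds for runs with $k$ atoms.*

**Proof.** Suppose that $p_t\to p$ and that $D_t$ is a fixed point for $p_t$. Passing to a subsequence, we may assume that $D_t\to D$. By Lemma 2, $D$ does not span. Let $\Pi$ project onto the orthogonal complement of its range, so that $\varepsilon_t=\max_j\|\Pi d_{t,j}\|\to0$. By (3), $\sum_j\mu_j=\mathbb E_{p_t}[r\cdot y]\le R+1$, and
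$$\mathbb E_{p_t}[r\cdot\Pi y]=\sum_j\mu_j\|\Pi d_{t,j}\|^2\longrightarrow0.\tag{11}$$

Let $e_t$ attain $\lambda_0(D_t)$. Along a further subsequence, $e_t\to e$ with $\Pi e=e$. Fix $\eta>0$, and suppose first that $\|\Pi x\|\ge1+\eta$. Then
$$r\cdot y=\lambda\|\alpha\|_1\ge\|D_t^Te_t\|_\infty\|\alpha\|_1\ge|e_t\cdot y|\ge|e_t\cdot x|-1.$$
Also $\|\alpha\|_1\ge\eta/\varepsilon_t$, so $\lambda\le(R+1)\varepsilon_t/\eta$. Hence $D^Tr\to0$ and $r-\Pi r\to0$, uniformly in such $x$. It follows that $r\cdot\Pi y\ge|e\cdot x|-1-o(1)$.

If instead $\|\Pi x\|<1+\eta$, then $r\cdot\Pi y\ge-2-\eta\ge|e\cdot x|-3-2\eta$.

Inserting both bounds in (11) gives $\mathbb E_p|e\cdot x|\le3+2\eta$, which contradicts (10) for small $\eta$. The remaining claims follow from the almost sure convergence of empirical measures and from the proof of Proposition 5(3). ∎

## 6. Conclusion

The error-constrained variant of online dictionary learning differs in kind from the two variants covered by its original analysis. Those always have fixed points. This one has none for generic circular data, and none for an open set of distributions that includes finite training sets. No initialization, forgetting exponent or tie-breaking rule changes this, so a general convergence theorem needs either a model for the data or a different update, such as that of Sheriff and Chatterjee (2019).

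Our results are qualitative. They give no lower bound on the speed of the drift, and so do not contradict the good behaviour reported on natural images. We have not excluded the alternative $f(D_t)\to\infty$ in Proposition 5(3). Odd dimensions and other symmetries, such as translations, also remain open.

## Appendix A. Theorems and Useful Lemmas

**Theorem 7 [Stratification; Bochnak et al., 1998, Propositions 2.2.4 and 2.9.10].** *A subset of $\mathbb R^N$ defined by a first-order formula in polynomial equations and inequalities is semi-algebraic. It is a finite disjoint union of smooth submanifolds, each diffeomorphic to an open cube or a point.*

**Theorem 8 [Area formula; Evans and Gariepy, 1992, Section 3.3].** *If $\Gamma$ is a Lipschitz map from a compact cube of $\mathbb R^N$ to $\mathbb R^N$, then $\int\#\Gamma^{-1}(c)\,dc=\int|\det\nabla\Gamma|<\infty$.*

**Lemma 9 [Continuous selections; Scholtes, 2012, Section 4.1].** *Suppose that a continuous function on a convex set agrees at each point with one of finitely many $L$-Lipschitz functions. Then it is $L$-Lipschitz.*

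**Lemma 10 [Independence of square roots].** *Let $\Delta_1,\dots,\Delta_J$ be pairwise non-proportional quadratic polynomials with simple roots, all positive on an interval. If $E+\sum_jO_j\sqrt{\Delta_j}=0$ on this interval, with $E$ and the $O_j$ rational functions, then every $O_j$ is zero.*

**Proof.** Analytic continuation around a point changes the sign of exactly those square roots whose polynomial vanishes there. The sets of roots are nonempty and distinct, so the terms transform by distinct characters of the group of sign changes. Averaging the identity against each character isolates the corresponding term. ∎

## References

A. Agarwal, A. Anandkumar, P. Jain, and P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM Journal on Optimization*, 26(4), 2016.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

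M. Elad and M. Aharon. Image denoising via sparse and redundant representations over learned dictionaries. *IEEE Transactions on Image Processing*, 15(12), 2006.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

M. J. Field. Equivariant dynamical systems. *Transactions of the American Mathematical Society*, 259, 1980.

M. Krupa. Bifurcations of relative equilibria. *SIAM Journal on Mathematical Analysis*, 21(6), 1990.

H. Lyu, D. Needell, and L. Balzano. Online matrix factorization for Markovian data and applications to network dictionary learning. *Journal of Machine Learning Research*, 21, 2020.

J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems*, 2013.

J. Mairal, F. Bach, J. Ponce, and G. Sapiro. Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research*, 11, 2010. arXiv:0908.0050.

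A. Mensch, J. Mairal, B. Thirion, and G. Varoquaux. Stochastic subsampling for factorizing huge matrices. *IEEE Transactions on Signal Processing*, 66(1), 2018.

S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

M. R. Sheriff and D. Chatterjee. Dictionary learning with almost sure error constraints. arXiv:1910.08828, 2019.
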